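# Gossip Estimation of U-Statistics with Exponentially Small Bias and Sub-Gaussian Error

Claude

*Autonomous unpublished manuscript*

## Abstract

Many quantities of interest in a network, such as a variance or an Area Under the Curve, are averages over pairs of observations held by different nodes. The reference gossip method for these $U$-statistics is GoSta. Its bias after $t$ iterations is of order $1/(ct)$, where $c$ is the spectral gap of the gossip matrix. We give a fully asynchronous algorithm that stores and transmits no more observations than GoSta and whose bias decreases exponentially in $ct$. After $O(\log(n)/c)$ iterations, the mean squared error of the worst of the $n$ nodes is $O(\kappa/t)$, and a Hoeffding-type deviation bound holds. Here $\kappa$ is a normalized Kemeny constant, which is bounded on expanders and three-dimensional grids and logarithmic on two-dimensional grids. The results hold on every connected graph and for $U$-statistics of every degree. We show that synchronous GoSta cannot attain these rates. For pairwise statistics on expanders, the resulting iteration complexity is optimal up to a constant among all algorithms that store a bounded number of observations per node.

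## 1 Introduction

In a gossip protocol, two neighboring nodes communicate at each iteration and no coordinator is available. When the target is a sample mean, pairwise averaging converges exponentially fast [2]. A $U$-statistic is harder, because its terms can only be evaluated after observations have been brought together.

Colin, Bellet, Salmon and Clémençon [7] addressed this problem with GoSta, which moves auxiliary observations through the network while averaging local estimates. Their main theorem bounds the bias by $O(1/(ct))$ when the nodes share a clock. Without a clock, their bound is $O(\log t/t)$. On every graph, synchronous GoSta can need order $\sqrt n/c$ iterations to reach $n^{-1/2}$, the usual statistical precision (Proposition 1 below). For a mean, $O(\log(n)/c)$ iterations suffice.

In this paper we close this gap. Our algorithm, GoShuffle, uses no clock, and each node knows nothing about the network except its own degree. For a kernel with values in $[0,1]$, all nodes are within $\varepsilon$ of the $U$-statistic with probability at least $1-\delta$ after

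$$
O\Big(\frac1c\log\frac n\delta+\frac{\kappa}{\varepsilon^2}\log\frac1\delta\Big)\tag{1}
$$

iterations. The first term is the classical bound for gossip averaging. The second is the cost of centralized Monte Carlo sampling, multiplied by a factor $\kappa$ that depends on the average relaxation time of the network instead of the largest one. For $\varepsilon\ge n^{-1/2}$, the first term dominates on every graph.

Section 2 sets up the problem and Section 3 discusses earlier work. Section 4 gives the algorithm, its guarantees and the lower bounds. Section 5 evaluates the rates on standard networks. All proofs are in the Appendix.

## 2 Background

### 2.1 Definitions and Notations

Let $G$ be a connected simple graph on $[n]=\{1,\dots,n\}$, $n\ge4$, with $m$ undirected edges and degrees $d_k$. It may be bipartite. Its Laplacian $L$ has eigenvalues $0=\beta_1<\beta_2\le\dots\le\beta_n\le n$. We write $\mathbf 1$ for the all-ones vector and set $J=\mathbf 1\mathbf 1^\top/n$. The pseudo-inverse of $A$ is $A^+$, its Frobenius norm is $\|A\|_F$, and $\preceq$ is the semidefinite order.

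Averaging along a uniformly random edge has expected matrix $I_n-L/(2m)$. The spectral gap of this matrix, which is the constant $c$ of [7], and its normalized Kemeny constant are

$$
c=\frac{\beta_2}{2m},\qquad \kappa=\frac1{(n-1)^2}\sum_{j=2}^n\frac{2m}{\beta_j}.
$$

Equivalently, $\kappa=m\bar R/(n-1)$, where $\bar R$ is the mean effective resistance between distinct nodes. Since $\sum_j\beta_j=2m$, the Cauchy–Schwarz inequality gives $\kappa\ge1$. Hence

$$
\max\Big\{1,\frac1{n^2c}\Big\}\le\kappa\le\frac1{(n-1)c}.\tag{2}
$$

### 2.2 Problem Statement

Node $k$ initially holds an observation $X_k\in\mathcal X$. Given a kernel $H:\mathcal X^r\to\mathbb R$ of degree $r\ge2$, every node must estimate

$$
\hat U=\frac1{n^r}\sum_{a_1,\dots,a_r=1}^nH(X_{a_1},\dots,X_{a_r}).
$$

The setting of [7] is $r=2$, with $H$ symmetric and zero on the diagonal. We need neither assumption. We denote by $\sigma^2$ the variance of the $n^r$ kernel values, and by $\Delta$ their maximum minus their minimum.

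At each iteration one edge is drawn uniformly, independently of the past. An algorithm is *asynchronous* if only the endpoints of that edge act and they do not know the iteration number. The sample is fixed, so all probabilities refer to the protocol.

## 3 Related Work

Boyd et al. [2] analyzed randomized pairwise averaging. Pelckmans and Suykens [14] introduced U2-gossip for $U$-statistics. It moves two copies of the sample independently and does not average the estimates. GoSta [7] moves one copy and does average. With $\mathbf H=(H(X_k,X_l))_{k,l}$ and $\overline{\mathbf h}=\mathbf H\mathbf 1/n$, the main theorem of [7] states that its synchronous version satisfies

$$
\|\mathbb E\mathbf Z(t)-\hat U\mathbf 1\|\le\frac1{ct}\|\overline{\mathbf h}-\hat U\mathbf 1\|+\Big(\frac2{ct}+e^{-ct}\Big)\|\mathbf H-\overline{\mathbf h}\mathbf 1^\top\|.\tag{3}
$$

The closest later work is by the same authors [8]. It adds non-asymptotic bounds on the expected error and the variance of GoSta. Proposition 1 limits what any analysis of synchronous GoSta can give. For the related problem of asynchronous rank estimation, van Elst, Colin and Clémençon [9] prove an expected error of order $1/\sqrt{ct}$.

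Outside the gossip model, averaging $t$ randomly drawn terms gives an incomplete $U$-statistic with variance $\sigma^2/t$ around $\hat U$ [1, 6]. Vogel et al. [16] reduce the variance of distributed estimates by repartitioning the data among workers. Kemeny's constant is also known to govern disagreement in noisy consensus [10].

Our algorithm takes its moving copies from [14], and its averaging step and degree-normalized counters from [7]. It combines them with the standard doubling trick. The sources of the proof techniques are indicated in Appendix A.

## 4 GoShuffle Algorithm

### 4.1 Asynchronous Setting

Each node has $r$ slots, one per argument of $H$, and all slots are shuffled by swaps. A node divides its evaluations of $H$ into epochs of doubling length. The values collected during one epoch are averaged across the network during the next, and the result is displayed during the one after. Thus the displayed estimate uses neither early values, collected before the data had mixed, nor recent values that have not yet been averaged.

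Two further rules replace the global clock. First, evaluation rates are rounded to powers of two, so that the epochs of different nodes end at nearly the same time. Second, counters advance only at iterations in which no observation moves. This removes the dependence between the counters and the routes taken by the data.

> **Algorithm 1 (GoShuffle).** Let $\tilde d_k$ be the largest power of two not exceeding $d_k$. Node $k$ initializes
>
> $Y_k^1=\dots=Y_k^r=X_k$, $\ V_k=Z_k=H(X_k,\dots,X_k)$, $\ S_k=N_k=0$, $\ \mathrm{ep}_k=-\log_2\tilde d_k$.
>
> For $t=1,2,\dots$:
>
> 1. An edge $\{i,j\}$ is drawn. Its endpoints draw a common type $\theta$ uniformly from $\{0,\dots,r\}$.
> 2. If $\mathrm{ep}_i=\mathrm{ep}_j$, set $V_i,V_j\leftarrow(V_i+V_j)/2$.
> 3. If $\theta\ge1$, swap $Y_i^\theta\leftrightarrow Y_j^\theta$.
> 4. If $\theta=0$, each $k\in\{i,j\}$ independently *evaluates* with probability $\tilde d_k/d_k$, as follows.
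>    - Set $S_k\leftarrow S_k+H(Y_k^1,\dots,Y_k^r)$ and $N_k\leftarrow N_k+1$.
>    - If now $N_k\in\{1,2,4,\dots\}$, set in this order $Z_k\leftarrow V_k$, $\ V_k\leftarrow S_k/\lceil N_k/2\rceil$, $\ S_k\leftarrow0$, $\ \mathrm{ep}_k\leftarrow\mathrm{ep}_k+1$.
>
> The estimate $Z_k(t)$ is the value of $Z_k$ after iteration $t$.

For $r=2$, a node stores two observations, as in GoSta, together with a constant number of scalars. An active node sends at most one observation. A node that must retain $X_k$ for other purposes needs one more slot.

**Theorem 1.** *For each $r\ge2$ there is a constant $C$, depending only on $r$, with the following property. For every connected graph, sample and kernel, every $t\ge C\log(n)/c$ and every $\varepsilon>0$, Algorithm 1 satisfies*

$$
\max_k\big|\mathbb EZ_k(t)-\hat U\big|\le\sigma e^{-ct/C},\tag{4}
$$

$$
\mathbb E\max_k\big(Z_k(t)-\hat U\big)^2\le C\,\frac{\sigma^2\kappa}{t},\tag{5}
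$$

$$
\mathbb P\Big(\max_k|Z_k(t)-\hat U|>\varepsilon\Delta\Big)\le C\exp\Big(-\frac{t\varepsilon^2}{C\kappa}\Big)+e^{-ct/C}.\tag{6}
$$

*Proof.* See Appendix B.

Bound (4) replaces the $1/t$ rate in (3) by an exponential one, and does so without a clock. In (5), the data-dependent factor $\sigma^2$ is that of centralized sampling. The network-dependent factor is $\kappa$, and the spectral gap only determines when the bound starts to hold.

For $\delta\le1/2$, bound (6) gives the complexity (1). By (2), accuracy $\Delta/\sqrt n$ is therefore reached in $O(\log(n/\delta)/c)$ iterations on every graph and for every fixed degree. We have not optimized $C$, and the value given by the proof is large.

**Comparison to GoSta.** The improvement could not have come from a sharper analysis of synchronous GoSta.

**Proposition 1.** *On any connected graph, let $(X_1,\dots,X_n)$ be an eigenvector of $L$ for $\beta_2$, with $\sum_kX_k^2=n$. Let $H(x,y)=(x-y)^2/2$, or let $H(x,y)=xy$, for which $\sigma=1$. For all $t\ge1/c$, synchronous GoSta satisfies*

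$$
\max_k|\mathbb EZ_k(t)-\hat U|\ge\frac1{3ct},\qquad
\frac1n\sum_k\mathbb E\big(Z_k(t)-\hat U\big)^2\ge\max\Big\{\frac1{9c^2t^2},\frac1{13nct}\Big\}.
$$

*Proof.* See Appendix C.

Theorem 1 removes the term $1/(ct)^2$. It also replaces $1/(nc)$ by $\kappa$, which by (2) is never of larger order and is often much smaller.

### 4.2 Lower Bounds

Let $r=2$. A *$b$-memory algorithm* treats observations as indivisible objects and $H$ as a black box. Each node holds at most $b$ observations between iterations. The kernel can be evaluated only on observations held by one node, or jointly by the two active nodes. The active nodes may copy, exchange or discard their observations.

All other storage and computation is unrestricted, as is all other communication between the active nodes. The nodes may know $G$ and share a clock and random bits. GoSta and GoShuffle are $2$-memory algorithms.

**Theorem 2.** *Let $\varepsilon\le1/16$, $\delta\le1/64$ and $M=\varepsilon^{-2}\log(1/\delta)\le n^2$. Suppose that a $b$-memory algorithm satisfies $\mathbb P(\max_k|Z_k(t)-\hat U|>\varepsilon)\le\delta$ for every symmetric kernel matrix with entries in $[0,1]$ and zero diagonal. Then the following hold, with $C_b$ depending only on $b$.*

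1. *On every graph, $t\ge\big(n\log(n/\delta)+M\big)/C_b$.*
2. *Let $G$ consist of $p\ge2$ cliques of $\ell\ge2$ nodes, each joined by one edge to a common extra node. Then $\ell/8\le\kappa\le2\ell$, and $t\ge\kappa M/C_b$ whenever $\kappa M\ge C_b/c$.*

*Proof.* See Appendix D.

When $c$ is of order $1/n$, as on complete graphs and regular expanders, part 1 matches (1) up to a constant, jointly in $n$, $\varepsilon$ and $\delta$. Part 2 shows that no bounded-memory algorithm can remove the factor $\kappa$ in general. Some restriction such as $M\le n^2$ is needed, since there are only $n^2$ terms to evaluate.

## 5 Examples

The table compares the number of iterations after which the root mean squared error stays below $\varepsilon\sigma$ for every kernel, when $r=2$ and $1/n\le\varepsilon\le1/\log n$. It follows from (5), Proposition 1 and the standard Laplacian spectra. Constants are omitted, and the grids are periodic with equal sides.

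| Network | $1/c$ | $\kappa$ | Synchronous GoSta, at least | GoShuffle, at most |
|---|---|---|---|---|
| Complete graph, regular expander | $n$ | $1$ | $n/\varepsilon$ | $n\log n+\varepsilon^{-2}$ |
| 3D grid | $n^{5/3}$ | $1$ | $n^{5/3}/\varepsilon$ | $n^{5/3}\log n+\varepsilon^{-2}$ |
| 2D grid | $n^2$ | $\log n$ | $n^2/\varepsilon$ | $n^2\log n$ |
| Cycle | $n^3$ | $n$ | $n^3/\varepsilon$ | $n^3\log n$ |

At $\varepsilon=n^{-1/2}$, the gain is at least of order $\sqrt n/\log n$ on every graph. On the 2D grid, the worst-case mean squared error remains smaller by a factor of order at least $n/\log n$ as $t\to\infty$.

## 6 Conclusion

A $U$-statistic of any fixed degree can be estimated to accuracy $n^{-1/2}$ within the classical time bound for gossip averaging, with boundedly many observations per node and no clock. Higher accuracy costs the centralized sample size multiplied by $\kappa$. We do not claim that (1) is optimal on every graph. In particular, directed motion of the data may reduce both terms on poorly connected networks.

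## References

1. G. Blom. Some properties of incomplete U-statistics. *Biometrika* 63, 1976.
2. S. Boyd, A. Ghosh, B. Prabhakar, D. Shah. Randomized gossip algorithms. *IEEE Trans. Inform. Theory* 52, 2006.
3. R. Canetti, G. Even, O. Goldreich. Lower bounds for sampling algorithms for estimating the average. *Inform. Process. Lett.* 53, 1995.
4. P. Caputo, T. Liggett, T. Richthammer. Proof of Aldous' spectral gap conjecture. *J. Amer. Math. Soc.* 23, 2010.
5. E. Carlen, E. Lieb, M. Loss. An inequality of Hadamard type for permanents. *Methods Appl. Anal.* 13, 2006.
6. S. Clémençon, A. Bellet, I. Colin. Scaling-up empirical risk minimization: optimization of incomplete U-statistics. arXiv:1501.02629.
7. I. Colin, A. Bellet, J. Salmon, S. Clémençon. Extending gossip algorithms to distributed estimation of U-statistics. *NIPS*, 2015. arXiv:1511.05464.
8. I. Colin, A. Bellet, S. Clémençon, J. Salmon. On gossip algorithms for machine learning with pairwise objectives. *TMLR*, 2026. arXiv:2603.24128.
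9. A. van Elst, I. Colin, S. Clémençon. Asynchronous gossip algorithms for rank-based statistical methods. arXiv:2509.07543.
10. A. Jadbabaie, A. Olshevsky. Scaling laws for consensus protocols subject to noise. *IEEE Trans. Automat. Control* 64, 2019.
11. G. Last, M. Penrose. Martingale representation for Poisson processes with applications to minimal variance hedging. *Stochastic Process. Appl.* 121, 2011.
12. P. Lezaud. Chernoff-type bound for finite Markov chains. *Ann. Appl. Probab.* 8, 1998.
13. M. Rudelson, R. Vershynin. Hanson–Wright inequality and sub-Gaussian concentration. *Electron. Commun. Probab.* 18, 2013.
14. K. Pelckmans, J. Suykens. Gossip algorithms for computing U-statistics. *IFAC Workshop on Estimation and Control of Networked Systems*, 2009.
15. A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.
16. R. Vogel, A. Bellet, S. Clémençon, O. Jelassi, G. Papa. Trade-offs in large-scale distributed tuplewise estimation and learning. arXiv:1906.09234.

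# Appendix

## A Preliminary Results

For the analysis only, let iteration $t$ occur at the $t$-th point $\Theta_t$ of an independent Poisson process of rate one. Put $u=(r+1)m$. Each pair (edge, type) then rings at rate $1/u$, independently of the others.

The $r$ slots therefore evolve as independent *interchange processes*, which are also independent of the evaluations. For one such process, let $\pi_s(k)$ be the index of the observation at node $k$ at time $s$. Let $w_a(s)$ be the position of the observation that started at node $a$.

Each $w_a$ is a random walk with transition matrices $P_s=e^{-s\mathcal L}$, where $\mathcal L=L/u$. Set

$$
\gamma=\frac{\beta_2}u=\frac{2c}{r+1},\qquad K=\operatorname{tr}\mathcal L^+=\frac{r+1}2(n-1)^2\kappa .
$$

Then $\gamma K\ge1$ and $|P_s(a,k)-1/n|\le e^{-\gamma s}$. In particular,

$$
nP_s(a,k)\le1+1/n\qquad\text{when }\gamma s\ge2\log n.\tag{7}
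$$

We use two published results.

**Fact 1** [4]. The interchange process on a finite connected graph has the same spectral gap as the walk of one particle, here $\gamma$.

The positions of two observations form a symmetric Markov chain on $n(n-1)$ states. This chain is a projection of the interchange process, so its gap is at least $\gamma$. For $k\ne k'$, the law of $(\pi_s(k),\pi_s(k'))$ is therefore within $\ell^1$ distance $ne^{-\gamma s}$ of the uniform law on distinct pairs.

**Fact 2** (Clark–Ocone formula [11]). Let $\eta$ be a Poisson process on a bounded time interval, with finitely many marks occurring at constant rates, intensity $\mu$ and natural filtration $(\mathcal F_s)$. Let $F$ be a bounded function of $\eta$, and let $D_zF$ be its change when the point $z$ is added. Then

$$
F=\mathbb EF+\int g\,d(\eta-\mu),\qquad g(z)=\mathbb E[D_zF\mid\mathcal F_{s-}]\ \text{ for a point $z$ at time $s$}.
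$$

The Itô isometry gives the first bound in (8) below. The second holds when $|D_zF|\le\zeta(z)$ for a deterministic $\zeta$ with $|\lambda|\zeta\le1$. It follows from the exponential martingale, whose compensator is $\int(e^{\lambda g}-1-\lambda g)\,d\mu$.

$$
\operatorname{Var}F\le\int\mathbb E(D_zF)^2\,d\mu,\qquad \mathbb Ee^{\lambda(F-\mathbb EF)}\le\exp\Big(\lambda^2\int\zeta^2d\mu\Big).\tag{8}
$$

The first lemma reduces the $n$ coupled walks to single walks. It is a version for trajectories of an inequality of Carlen, Lieb and Loss [5] for uniform permutations. The proof adapts their semigroup argument.

**Lemma 1.** *For each $a$, let $\Phi_a$ be a positive function of the path $w_a$ on a bounded time interval, bounded above and away from zero. Then*
$$\mathbb E\prod_a\Phi_a\le\prod_a(\mathbb E\Phi_a^2)^{1/2}.$$

*Proof.* Let $M_a(s)=\mathbb E[\Phi_a^2\mid\mathcal F_s]$. By Fact 2, a ring of edge $e$ at time $s$ multiplies $M_a$ by a predictable factor $1+x_{a,e}(s)$. Between rings, $(\log M_a)'=-u^{-1}\sum_ex_{a,e}$.

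Adding a ring on an edge that does not contain $w_a(s-)$ leaves the whole path $w_a$ unchanged. For each $e$, at most two of the numbers $x_{a,e}(s)$ are therefore nonzero. The bounded process $\Psi=\prod_a\sqrt{M_a}$ has drift

$$
\frac\Psi u\sum_e\Big(\prod_a\sqrt{1+x_{a,e}}-1-\frac12\sum_ax_{a,e}\Big).
$$

This is nonpositive because $\sqrt{(1+x)(1+y)}\le1+(x+y)/2$. So $\Psi$ is a supermartingale. Comparing its initial and final values proves the lemma. ∎

**Lemma 2.** *For each $a$, let $f_a$ be a bounded function of the path $w_a$ on a bounded time interval. If $\sum_af_a^2\le v$ almost surely, then for all real $\lambda$,*
$$\mathbb E\exp\Big(\lambda\sum_af_a\Big)\le\exp\Big(\lambda\sum_a\mathbb Ef_a+4\lambda^2v\Big).$$

*Proof.* We have $e^{x-x^2}\le1+x+x^2$ for all real $x$. Indeed, $e^x\le1+x+x^2$ for $x\le1$, and the left side is at most $1$ for $x\ge1$.

Take $\Phi_a=\exp(\lambda f_a-2\lambda^2f_a^2)$. With $x=2\lambda f_a$, we obtain $(\mathbb E\Phi_a^2)^{1/2}\le\exp(\lambda\mathbb Ef_a+2\lambda^2\mathbb Ef_a^2)$. Since $\exp(\lambda\sum_af_a)\le e^{2\lambda^2v}\prod_a\Phi_a$, Lemma 1 gives the result. ∎

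The next estimate is of the kind used in the spectral approach to Markov chain concentration [12].

**Lemma 3.** *Let $A$ be symmetric with null space $\mathbb R\mathbf 1$ and all other eigenvalues at least $g>0$. If $v\perp\mathbf 1$ and $\|v\|_\infty\le g/2$, then*
$$\operatorname{diag}(v)\preceq A+\tfrac2n(v^\top A^+v)I_n.$$

*Proof.* Write a unit vector as $\psi=\alpha\mathbf 1/\sqrt n+y$ with $y\perp\mathbf 1$. Then

$$
\psi^\top(\operatorname{diag}(v)-A)\psi\le\frac2{\sqrt n}|v^\top y|-\frac12y^\top Ay\le\frac2nv^\top A^+v.
$$

The last step uses $|v^\top y|^2\le(v^\top A^+v)(y^\top Ay)$. ∎

**Lemma 4.** *Let $s_j=s_0+jB$ for $0\le j<N$, with $\gamma s_0\ge2\log n$ and $\gamma B\ge1$. Let $\phi_j(k,a)$ be real numbers with $\sum_a\phi_j(k,a)=0$ and $|\phi_j(k,a)|\le\xi_{j,k}$. Then*

$$
\mathbb E\exp\sum_{j,k}\phi_j\big(k,\pi_{s_j}(k)\big)\le2\exp\Big(11\sum_{j,k}\xi_{j,k}^2\Big).
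$$

*Proof.* A pair $(j,k)$ with $\xi_{j,k}>1/10$ contributes at most $10\xi_{j,k}^2$ to the exponent. Removing these pairs, we may assume $|\phi|\le1/10$.

The exponent equals $\sum_af_a$, where $f_a=\sum_j\phi_j(w_a(s_j),a)$. Fix $a$, and put $\Lambda_j=\operatorname{diag}(e^{2\phi_j(k,a)})_k$ and $P=P_B$. By (7) and the Markov property,

$$
\mathbb Ee^{2f_a}\le(1+1/n)\prod_j\|P^{1/2}\Lambda_jP^{1/2}\|_{\rm op}.
$$

Fix $j$ and write $\phi_k=\phi_j(k,a)$. Let $\bar\Lambda$ be the mean diagonal entry of $\Lambda_j$, so that $\Lambda_j=\bar\Lambda(I_n+\operatorname{diag}v)$ with $v\perp\mathbf 1$. Then

$$
\|v\|_\infty\le e^{0.4}-1\le\tfrac12,\qquad\|v\|^2\le4e^{0.8}\sum_k\phi_k^2\le9\sum_k\phi_k^2,\qquad\bar\Lambda\le1+\frac1n\sum_k(2\phi_k+4\phi_k^2).
$$

Since $\gamma B\ge1$, we have $P^{-1}\succeq I_n+(I_n-J)$. Lemma 3 with $A=I_n-J$ then gives $\Lambda_j\preceq\bar\Lambda(1+2\|v\|^2/n)P^{-1}$. Hence

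$$
\|P^{1/2}\Lambda_jP^{1/2}\|_{\rm op}\le\exp\Big(\frac1n\sum_k(2\phi_k+22\phi_k^2)\Big).
$$

Now apply Lemma 1 with $\Phi_a=e^{f_a}$. The linear terms cancel in the sum over $a$, and $(1+1/n)^{n/2}\le2$. ∎

The last lemma shows how moving two slots produces the trace $K$. Its Gaussian step follows the proof of the Hanson–Wright inequality in [13].

**Lemma 5.** *Let $\pi,\pi'$ be independent interchange processes and let $\gamma T\ge2\log n$. Let $R_{s,k}$ be deterministic $n\times n$ matrices, piecewise constant in $s$, with entries in $[-1,1]$ and zero row and column sums. Put*
$$\Sigma=\int_T^{2T}\sum_kR_{s,k}\big(\pi_s(k),\pi'_s(k)\big)\,ds.$$
*Then $\mathbb Ee^{\lambda\Sigma}\le4\exp(176\lambda^2TK)$ for $|\lambda|\le\gamma/27$.*

*Proof.* Define vectors $y_s^a$ by $y_s^a(k)=R_{s,k}(a,\pi'_s(k))$, and let $Q_s^a=(y_s^a)^\top\mathcal L^+y_s^a$. Since $\sum_ay_s^a=0$,

$$
\lambda\Sigma=\frac12\sum_a\int_T^{2T}v_s^a(w_a(s))\,ds,\qquad v_s^a=2\lambda(I_n-J)y_s^a .
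$$

Condition on $\pi'$. By (7) and the Feynman–Kac formula,

$$
\mathbb E\Big[\exp\int_T^{2T}v_s^a(w_a(s))\,ds\,\Big|\,\pi'\Big]\le(1+1/n)\exp\int_T^{2T}\lambda_{\max}\big(\operatorname{diag}(v_s^a)-\mathcal L\big)\,ds .
$$

We have $\|v_s^a\|_\infty\le4|\lambda|\le\gamma/2$, so Lemma 3 bounds this eigenvalue by $8\lambda^2Q_s^a/n$. Lemma 1 now gives

$$
\mathbb E[e^{\lambda\Sigma}\mid\pi']\le2\exp\Big(\frac{4\lambda^2}n\sum_a\int_T^{2T}Q_s^a\,ds\Big).
$$

Let $N=\lfloor\gamma T\rfloor$ and $B=T/N\in[1/\gamma,2/\gamma]$. The last exponent is the average of $4\lambda^2B\sum_{j=0}^{N-1}Q^a_{s_0+jB}$ over $a\in[n]$ and $s_0\in[T,T+B]$. By Jensen's inequality, it suffices to bound the exponential moment of this quantity for fixed $a$ and $s_0$.

Let $\xi_0,\dots,\xi_{N-1}$ be independent centered Gaussian vectors with covariance $8\lambda^2B\mathcal L^+$, independent of $\pi'$. Applying Lemma 4 to $\pi'$ conditionally on these vectors, we get

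$$
\begin{aligned}
\mathbb E\exp\Big(4\lambda^2B\sum_jQ^a_{s_0+jB}\Big)&=\mathbb E\exp\sum_j\xi_j^\top y^a_{s_0+jB}\\
&\le2\,\mathbb E\exp\Big(11\sum_j\|\xi_j\|^2\Big)=2\det(I_n-176\lambda^2B\mathcal L^+)^{-N/2}.
\end{aligned}
$$

The eigenvalues of $176\lambda^2B\mathcal L^+$ are at most $352/729<1/2$, and $(1-x)^{-1/2}\le e^x$ on $[0,1/2]$. The right side is therefore at most $2\exp(176\lambda^2TK)$. ∎

## B Convergence Proofs for GoShuffle

In this section $C$ depends only on $r$ and may change from line to line. The estimates are convex combinations of kernel values, with weights that do not depend on $H$. The case $\Delta=0$ is trivial, so we normalize $\hat U=0$ and $\Delta=1$. All kernel values and estimates then lie in an interval of length one containing $0$, and

$$
\sigma\ge\tfrac12n^{-r/2}.\tag{9}
$$

Regard $H$ as a function on $[n]^r$, and write its Hoeffding decomposition as $H=\sum_{\emptyset\ne I\subseteq[r]}H_I$. Here $H_I$ is obtained by centering $H$ in the coordinates in $I$ and averaging over the others. It sums to zero in each coordinate of $I$ and satisfies $|H_I|\le2^r$. The mean squares $\sigma_I^2$ of the $H_I$ add up to $\sigma^2$.

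Node $k$ evaluates at the points $\tau_{k,1}<\tau_{k,2}<\cdots$ of a Poisson process of rate $q_k=\tilde d_k/u\ge\mathcal L_{kk}/2$. Cauchy–Schwarz gives $\mathcal L_{kk}\mathcal L^+_{kk}\ge(1-1/n)^2\ge1/2$. Thus $1/q_k\le4\mathcal L^+_{kk}$, and

$$
q_k\ge\gamma/4,\qquad\sum_k1/q_k\le4K.\tag{10}
$$

Call $T$ *admissible* if $T/u\in2^{\mathbb Z}$ and $\gamma T\ge8\log n$. Then $q_kT\in\{1,2,4,\dots\}$ for every $k$. Consequently an epoch of node $k$ ends at time $\tau_k(T):=\tau_{k,q_kT}$. This time has mean $T$ and variance $T/q_k$.

### B.1 The Values Collected in One Epoch

Fix an admissible $T$, and let $\boldsymbol\pi_s(k)=(\pi_s^1(k),\dots,\pi_s^r(k))$ be the content of the slots of node $k$. Define

$$
h_k(s)=H(\boldsymbol\pi_s(k))\,\mathbb I_{\{T/2\le s\le5T/2\}},\qquad F_T=\sum_k\frac1{q_k}\sum_{j=q_kT+1}^{2q_kT}h_k(\tau_{k,j}).
$$

The weights in $F_T$ add up to $nT$.

**Lemma 6.** *For admissible $T$,*

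$$
\mathbb Ee^{\lambda F_T}\le C\exp(C\lambda^2TK)\quad\text{for }|\lambda|\le\gamma/C,\tag{11}
$$

$$
\mathbb EF_T^2\le C\sigma^2TK+rn(nT)^2e^{-\gamma T/2}.\tag{12}
$$

*Proof.* **Decomposition.** The density of $\tau_{k,j}$ at $s$ is $q_k$ times the probability that node $k$ has made exactly $j-1$ evaluations by time $s$. The evaluation times are independent of $\boldsymbol\pi$, so

$$
\mathbb E[F_T\mid\boldsymbol\pi]=\sum_k\int\omega_k(s)h_k(s)\,ds,\qquad\omega_k(s)=\mathbb P\big(\tau_k(T)\le s<\tau_k(2T)\big).
$$

Put $\chi_k=\omega_k-\mathbb I_{[T,2T)}$. Then $F_T=F^{(1)}+F^{(2)}+F^{(3)}$, where

$$
F^{(1)}=F_T-\mathbb E[F_T\mid\boldsymbol\pi],\qquad F^{(2)}=\sum_k\int\chi_kh_k\,ds,\qquad F^{(3)}=\int_T^{2T}\sum_kh_k\,ds .
$$

**A pathwise bound.** For $x\in\{T,2T\}$, let $\psi_k^x(s)=|\mathbb P(\tau_k(x)\le s)-\mathbb I_{\{x\le s\}}|$. Then $|\chi_k|\le\psi_k^T+\psi_k^{2T}$ and

$$
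\int|s-x|\,\psi_k^x(s)\,ds=\tfrac12\operatorname{Var}\tau_k(x)=\frac x{2q_k}.
$$

Every function $0\le\psi\le1$ satisfies $(\int\psi)^2\le4\int|s-x|\psi(s)\,ds$. Indeed, for given $\int\psi$, the right side is smallest for the indicator of an interval centered at $x$.

Apply this to $s\mapsto\psi^x_{w_a(s)}(s)$ and sum over $a$. At each time $a\mapsto w_a(s)$ is a bijection, so the sum of squares is at most $2x\sum_k1/q_k\le8xK$. Hence, for every realization of any slot,

$$
\sum_a\Big(\int|\chi_{w_a(s)}(s)|\,ds\Big)^2\le48TK.\tag{13}
$$

**Proof of (11).** By Hölder's inequality, it suffices to split $F_T$ into at most $2^{r+1}$ terms that each satisfy a bound of the form (11).

*The term $F^{(1)}$.* Condition on $\boldsymbol\pi$. Then $F_T$ is a function of the type-$0$ points in $[0,5T/2]$, each marked by the set of at most two nodes that evaluate.

Adding an evaluation at node $k$ replaces at most one of the times $\tau_{k,q_kT+1},\dots,\tau_{k,2q_kT}$, viewed as a set, by another time. Thus $|D_zF_T|\le\zeta(z)$, where $\zeta(z)$ is the sum of $1/q_k$ over the nodes evaluating at $z$. By (10),

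$$
\zeta\le8/\gamma,\qquad\int\zeta^2d\mu\le\frac{5T}2\cdot2\sum_k\frac1{q_k}\le20TK.
$$

The required bound follows from (8).

*The term $F^{(2)}$.* Consider the contribution of one $H_I$. Choose $i\in I$ and condition on the other slots. The contribution is $\sum_af_a$, where

$$
f_a=\int_{T/2}^{5T/2}\chi_{w_a(s)}(s)\,g_{s,w_a(s)}(a)\,ds .
$$

Here the $w_a$ are the paths in slot $i$, and $g_{s,k}(a)$ is $H_I(\boldsymbol\pi_s(k))$ with the $i$-th argument replaced by $a$. By (13), $\sum_af_a^2\le CTK$. Since $\sum_ag_{s,k}(a)=0$ and $\gamma T\ge8\log n$,

$$
\Big|\sum_a\mathbb Ef_a\Big|=\Big|\int_{T/2}^{5T/2}\sum_{k,a}\chi_k(s)\big(P_s(a,k)-\tfrac1n\big)g_{s,k}(a)\,ds\Big|\le2^{r+1}Tn^2e^{-\gamma T/2}\le\frac C\gamma .
$$

Lemma 2 gives the required bound.

*The term $F^{(3)}$.* Components with $|I|=1$ contribute zero, because each slot always contains every observation exactly once. For $|I|\ge2$, choose two slots in $I$, condition on the others, and apply Lemma 5 to $2^{-r}H_I$. This proves (11).

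**Proof of (12).** Condition on the evaluation times and on the rings after time $T/2$. Then $F_T^2$ is a sum of terms bounded by $1$, with nonnegative weights of total $(nT)^2$. Each term depends on at most two entries of each $\pi^i_{T/2}$.

By Fact 1, starting the slots from independent uniform permutations changes $\mathbb EF_T^2$ by at most $rn(nT)^2e^{-\gamma T/2}$. It remains to show that $\mathbb EF_T^2\le C\sigma^2TK$ under this stationary start.

In that case $\mathbb Eh_k(s)^2\le\sigma^2$ for all $s$. The times that enter or leave the sum when a point is added are independent of $\boldsymbol\pi$. Hence $\mathbb E(D_zF_T)^2\le4\sigma^2\zeta(z)^2$, and (8) gives $\mathbb E(F^{(1)})^2\le80\sigma^2TK$.

Let $\Gamma_I$ be the contribution of $H_I$ to $\mathbb E[F_T\mid\boldsymbol\pi]$. If $I=\{i\}$, then

$$
\Gamma_I=\sum_aH_I(\pi_0^i(a))\,\alpha_a,\qquad\alpha_a=\int_{T/2}^{5T/2}\chi_{w_a(s)}(s)\,ds .
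$$

The uniform permutation $\pi_0^i$ is independent of the $\alpha_a$. By (13),

$$\mathbb E\Gamma_I^2\le\frac n{n-1}\sigma_I^2\,\mathbb E\sum_a\alpha_a^2\le64\sigma_I^2TK.$$

Now let $|I|\ge2$. In one slot, the indices $\pi_s(k)$ and $\pi_{s'}(k')$ coincide with probability $P_{|s-s'|}(k,k')$. If they coincide, their common value is uniform. Otherwise they form a uniform pair of distinct indices. Conditional expectation of a centered function of one index, given the other, is therefore multiplication by

$$
\rho=\frac n{n-1}\big(P_{|s-s'|}-J\big)_{kk'}\in[-1,1].
$$

The slots are independent, so $\mathbb E[H_I(\boldsymbol\pi_s(k))H_I(\boldsymbol\pi_{s'}(k'))]=\sigma_I^2\rho^{|I|}\le\sigma_I^2\rho^2$. Since $0\le\omega_k\le1$ and $\int_{\mathbb R}\|P_{|s|}-J\|_F^2\,ds=K$,

$$
\mathbb E\Gamma_I^2\le\sigma_I^2\Big(\frac n{n-1}\Big)^2\,2TK\le4\sigma_I^2TK .
$$

The triangle inequality in $L^2$ completes the proof. ∎

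### B.2 Proof of Theorem 1

Choose $T\in(t/12,t/6]$ with $T/u\in2^{\mathbb Z}$. Both $T$ and $2T$ are admissible if the constant in the theorem is large enough.

**The epochs are aligned.** Let $\mathcal G$ be the event that $|\Theta_t-t|\le t/8$ and that $|\tau_k(x)-x|\le x/8$ for all $k$ and all $x\in\{T,2T,4T,8T,16T\}$.

By Chernoff's bound, a sum of $j$ independent standard exponential variables differs from $j$ by more than $j/8$ with probability at most $2e^{-j/150}$. With (10), this gives

$$
\mathbb P(\mathcal G^c)\le12ne^{-\gamma T/600}.\tag{14}
$$

On $\mathcal G$ we have $\tau_k(4T)<\Theta_t<\tau_k(16T)$. So $Z_k(t)$ is the value copied from $V_k$ at time $\tau_k(4T_k)$, for some $T_k\in\{T,2T\}$.

**The collected values are averaged.** Fix $x\in\{T,2T\}$ and work on $\mathcal G$. During $[\tau_k(2x),\tau_k(4x))$, node $k$ has $\mathrm{ep}_k=\log_2(4x/u)$. This label does not depend on $k$.

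The evaluations between $\tau_k(x)$ and $\tau_k(2x)$ all lie in $[x/2,5x/2]$. Hence the values $V_k$ with which the nodes enter this label have mean $F_x/(nx)$. Step 2 combines only nodes with equal labels, so it preserves the sum of these values.

All nodes have this label throughout $(5x/2,7x/2)$. Let $A_x$ be the product of the pairwise averaging matrices of all edges drawn in that interval. This matrix is also defined outside $\mathcal G$. At the end of the interval, every $V_k$ is within $\sqrt n\|A_x-J\|_F$ of $F_x/(nx)$. Later averaging among the nodes that still have the label preserves this property. Thus, on $\mathcal G$, for all $k$,

$$
\Big|Z_k(t)-\frac{F_{T_k}}{nT_k}\Big|\le\mathcal E:=\sqrt n\big(\|A_T-J\|_F+\|A_{2T}-J\|_F\big).\tag{15}
$$

A pairwise averaging matrix is an orthogonal projection with mean $I_n-L/(2m)$. As in [2], it multiplies the expected squared norm of a centered vector by at most $1-c$. The number of factors in $A_x$ is Poisson with mean $x$. Therefore $\mathbb E\|A_x-J\|_F^2\le ne^{-cx}$, and

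$$
\mathbb E\mathcal E^2\le4n^2e^{-cT}.\tag{16}
$$

In the three arguments below, fixed powers of $n$ and $ct$ are absorbed into $e^{-ct/C}$. This is possible, after enlarging $C$, because $ct\ge C\log n$.

**Proof of (4).** Let $\mathcal S$ record the times and types of all iterations, and the edges and coin flips of those of type $0$. The event $\mathcal G$, the evaluation times and the $T_k$ are $\mathcal S$-measurable.

Given $\mathcal S$, the slots are independent and each swap uses an independent uniform edge. One swap moves an observation according to $I_n-L/m$. By (2), the nontrivial eigenvalues of this matrix satisfy

$$
1-\frac{\beta_n}m\ge-\frac1{n-1},\qquad1-\frac{\beta_2}m=1-2c\ge\frac1{n-1}.
$$

They are therefore at most $1-2c$ in absolute value.

Let $\nu_i$ be the number of iterations of type $i$ before time $T/2$. For $s\ge T/2$, the conditional law of $\pi_s^i(k)$ is within $\ell^1$ distance $\sqrt n(1-2c)^{\nu_i}$ of the uniform law. Since $H$ has mean zero, for $x\in\{T,2T\}$,

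$$
\Big|\mathbb E\Big[\frac{F_x}{nx}\,\Big|\,\mathcal S\Big]\Big|\le\sqrt n\sum_{i=1}^r(1-2c)^{\nu_i}.
$$

Moreover $\mathbb E(1-2c)^{\nu_i}=e^{-\gamma T/2}$. By (14)–(16),

$$
|\mathbb EZ_k(t)|\le r\sqrt ne^{-\gamma T/2}+\mathbb E\mathcal E+\mathbb P(\mathcal G^c)\le Cne^{-ct/C}.
$$

Together with (9), this proves (4).

**Proof of (5).** By (12) and (14)–(16),

$$
\mathbb E\max_kZ_k(t)^2\le2\sum_{x\in\{T,2T\}}\frac{\mathbb EF_x^2}{(nx)^2}+2\mathbb E\mathcal E^2+\mathbb P(\mathcal G^c)\le C\frac{\sigma^2\kappa}t+Cn^2e^{-ct/C}.
$$

By (2) and (9), $\sigma^2\kappa/t\ge1/(4n^{r+2}ct)$. The last term is therefore absorbed into the first.

**Proof of (6).** We may assume $t\varepsilon^2\ge\kappa$, since otherwise the right side of (6) exceeds one for $C\ge3$. Then $\varepsilon^{-2}\le n^2ct$ by (2), and (16) gives

$$
\mathbb P(\mathcal E>\varepsilon/2)\le16n^4ct\,e^{-ct/12}.
$$

Let $C_1$ be the constant in (11), and put $\lambda=\min\{n\varepsilon/(4C_1K),\ \gamma/C_1\}$. For $x\in\{T,2T\}$, Markov's inequality and $\gamma K\ge1$ give

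$$
\mathbb P\big(|F_x|>nx\varepsilon/2\big)\le2C_1e^{-C_1\lambda^2xK}\le2C_1\exp\Big(-\frac{n^2x\varepsilon^2}{16C_1K}\Big)+2C_1e^{-\gamma x/C_1}.
$$

Since $K\le Cn^2\kappa$, combining these bounds with (14) and (15) proves (6). ∎

## C GoSta Algorithm: Proof of Proposition 1

In synchronous GoSta, node $k$ keeps $X_k$ and an auxiliary observation $Y_k$, initially equal to $X_k$. At iteration $t$, all nodes set $Z_k\leftarrow(1-1/t)Z_k+H(X_k,Y_k)/t$. The endpoints of a uniform edge then average their estimates and swap their auxiliary observations.

Let $y_s=X^\top Y(s)/n$, where $X$ is the vector of observations and $Y(s)$ is the vector of auxiliary observations after $s$ iterations. Averaging preserves the network mean $\bar Z(t)$. For the two kernels of the proposition, it follows that

$$
\bar Z(t)-\hat U=\mp\frac1t\sum_{s=0}^{t-1}y_s .
$$

By convexity, it suffices to prove the lower bounds for $\bar Z(t)$. We have $y_0=1$ and $\mathbb E[y_{s+1}\mid Y(0),\dots,Y(s)]=(1-2c)y_s$. For $t\ge1/c$,

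$$
|\mathbb E\bar Z(t)-\hat U|=\frac{1-(1-2c)^t}{2ct}\ge\frac1{3ct}.
$$

This proves the bias bound and the first bound on the mean squared error.

Let $\Pi$ be the permutation matrix of a random swap, and let $Q=\mathbb E[\Pi\otimes\Pi]$. Then $\mathbb Ey_s^2=n^{-2}(X\otimes X)^\top Q^s(X\otimes X)$. The matrix $Q$ is symmetric and fixes the vectorization of $I_n-J$. For even $s$, $Q^s$ is positive semidefinite, so

$$
\mathbb Ey_s^2\ge\frac{(X^\top(I_n-J)X)^2}{n^2\|I_n-J\|_F^2}=\frac1{n-1}.
$$

For $s\le s'$ we have $\mathbb Ey_sy_{s'}=(1-2c)^{s'-s}\mathbb Ey_s^2\ge0$. Keeping only the terms with $s$ even, $s\le t/2$ and $s'\ge s$, we obtain

$$
\mathbb E\Big(\sum_{s<t}y_s\Big)^2\ge\frac t4\cdot\frac1n\cdot\frac{1-e^{-1}}{2c}\ge\frac t{13nc}.\qquad∎
$$

## D Lower Bounds: Proof of Theorem 2

**Number of pairs.** We first adapt the classical sampling lower bound [3]. Suppose that, for every kernel, the expected number of distinct off-diagonal pairs evaluated by iteration $t$ is at most $Q$. We claim that

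$$
Q\ge M/700.\tag{17}
$$

Under the law $\mathbb P_\pm$, draw the entries of $\mathbf H$ above the diagonal as independent Bernoulli variables with parameter $1/2\pm4\varepsilon$. The two means of $\hat U$ lie on opposite sides of $(1-1/n)/2$, at distance at least $3\varepsilon$ from it.

By Hoeffding's inequality, $\hat U$ deviates from its mean by $\varepsilon$ towards that point with probability at most $e^{-n^2\varepsilon^2}\le\delta$. Comparing $Z_1(t)$ with $(1-1/n)/2$ therefore identifies the sign with error probability at most $2\delta$ under each law.

By the Bretagnolle–Huber inequality [15, Theorem 2.2], the sum of the two error probabilities is at least $\frac12e^{-\mathrm{KL}}$. Here $\mathrm{KL}$ is the relative entropy between the two laws of the execution. Thus $\mathrm{KL}\ge\log(1/(8\delta))\ge\frac12\log(1/\delta)$.

By the chain rule, each newly evaluated pair adds at most $(8\varepsilon)^2/(3/16)\le350\varepsilon^2$ to $\mathrm{KL}$, and nothing else contributes. This proves (17).

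**Part 1.** Each iteration makes at most $\binom{2b}2\le2b^2$ new pairs available. So (17) gives $t\ge M/(1400b^2)$.

A node that has never been active behaves identically for $\mathbf H=0$ and for $\mathbf H=\mathbf 1\mathbf 1^\top-I_n$. The two values of $\hat U$ differ by at least $3/4$. Hence the probability that some node is still idle after iteration $t$ is at most $2\delta$.

A node of minimum degree is drawn with probability at most $2/n$. Therefore $e^{-4t/n}\le(1-2/n)^t\le2\delta$.

Next, at least $n/2$ nodes are drawn with probability at most $4/n$ each. Let $\iota_t$ be the number of these nodes that are still idle. In one iteration, $\iota$ decreases with probability at most $4\iota/n$, and by at most two. Such a decrease raises $1/(1+\iota)$ by at most $6/(1+\iota)^2$. Therefore

$$
\frac12\le\mathbb P(\iota_t=0)\le\mathbb E\frac1{1+\iota_t}\le\frac2n\Big(1+\frac{24}n\Big)^t .
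$$

Taking logarithms in these two bounds and adding them gives $28t/n\ge\log(n/(8\delta))\ge\frac12\log(n/\delta)$. Part 1 follows.

**Part 2.** Here $n-1=p\ell$ and $p\ell^2/4\le m\le p\ell^2/2$. The diameter is $4$, so $\bar R\le4$. At least half of the pairs of nodes are separated by a bridge, so $\bar R\ge1/2$. The formula $\kappa=m\bar R/(n-1)$ then gives $\ell/8\le\kappa\le2\ell$.

Testing $L$ on the difference of the indicators of two cliques gives $\beta_2\le1/\ell$, so $1/c\ge2m\ell$. The assumption $\kappa M\ge C_b/c$ therefore implies $M\ge C_bm$.

Call a pair of observations *exposed* once its members have been held simultaneously within one clique, or by the two active nodes. Only exposed pairs can be evaluated. Initially at most $m$ pairs are exposed, and an iteration inside a clique exposes no new pair.

An iteration on a bridge exposes at most $2b^2+b^2\ell\le2b^2\ell$ pairs, and it occurs with probability $p/m\le4/\ell^2$. By (17),

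$$
m+8b^2t/\ell\ge M/700 .
$$

For $C_b\ge1400$, this gives $t\ge\ell M/(11200b^2)\ge\kappa M/(22400b^2)$. ∎
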